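# A Square-Root Law for Computationally Efficient Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When $T$ linear prediction tasks in dimension $d$ share a representation of bounded rank, about $1+d/T$ samples per task suffice, whatever the input distributions. Known polynomial-time guarantees of this kind need comparable input covariances or predictors of small norm. We study what can be achieved without them. For rank two, we give a polynomial-time learner that needs $\tilde O(1+d/\sqrt T)$ samples per task under arbitrary task-specific input distributions. We prove that low-degree and statistical query methods fail below this threshold, even on almost noiseless tasks with only two distinct predictors. In this sense, the efficiently attainable benefit of $T$ tasks is $\sqrt T$ rather than $T$. The learner is the second level of a hierarchy that applies to representations of any rank. Its first level attains the optimal $\tilde O(1+d/T)$.

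**Keywords:** Multi-Task Learning, Rademacher Complexity, Computational-Statistical Gap.

## 1 Introduction

A clinical predictor is often needed at many hospitals, none of which has enough records to train it alone. Multi-Task Learning (MTL) exploits the fact that the same few combinations of measurements matter everywhere. The patient populations, however, differ. A combination that varies widely at one hospital may be nearly constant at another, where its small variations still determine the outcome.

For a learner with unlimited time, such differences are harmless. Since Baxter [1], the central prediction of MTL theory has been that the cost of the shared representation is divided among the tasks. For a linear representation of fixed rank, the number $n$ of samples per task drops from $d$ to about $1+d/T$. Attaining this bound involves a non-convex search.

Tractable methods replace the rank by a norm. Yousefi, Lei, Kloft, Mollaghasemi and Anagnostopoulos [2] analyze such methods through local Rademacher complexities, and describe a conservation law between the rates in $n$ and in $T$. Their bounds grow polynomially with the norm of the predictors, which is large in the situation just described. This leaves a basic question open: *at what rate can an efficient learner exchange samples for tasks when the input distributions are arbitrary?*

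### 1.1 Our Contributions

For rank two, the first case in which tasks differ by more than a scaling, we locate the threshold at
$$n\sqrt T\approx d,\qquad\text{whereas the statistical threshold is}\qquad nT\approx d .$$

- **Upper bound** (Theorem 2). A polynomial-time learner succeeds with $n=\tilde O(1+d/\sqrt T)$, for every convex Lipschitz loss. It needs no task diversity and no relation between the input covariances. The norm of the predictors enters only through a logarithm.
- **Lower bound** (Theorems 4 and 5). For $n\ll d/\sqrt T$, low-degree tests and statistical query learners fail. This holds at every rank $k\ge2$.
- **General rank.** The same upper bound holds at any rank if the representation is bounded outside one task-specific direction. With no such direction it improves to $\tilde O(1+d/T)$. With $h-1\geq1$ of them it is $\tilde O(1+\sqrt{d^h/T})$.

The lower bounds are unconditional for the two restricted models. For general polynomial-time algorithms they are evidence, not proof. Section 5 lists the other limitations.

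### 1.2 Organization

Section 2 states a Rademacher inequality for a convex relaxation of the shared representation. Section 3 builds the learner on it, and Section 4 gives the lower bounds. Section 5 compares the results with each other and with earlier bounds. Proofs are in the appendices.

### 1.3 Previous Related Works

Statistical guarantees for shared representations appear in [1, 3, 4, 5], and guarantees for norm-regularized MTL in [2, 6]. Efficient methods with savings of order $T$ include moment, trace-norm and first-order estimators [7, 8, 9]. As far as we know, all require isotropic or well-conditioned inputs. The recent study of subspace estimation in [10] lists task-dependent covariances as an open challenge.

Bairaktari et al. [11] prove a conditional hardness result for MTL with a specially constructed Boolean class. Hardness results for low-rank completion [12] restrict the form of the output, and so do not apply to prediction.

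Several of our tools are borrowed.

- Linearizing a rank condition through minors is standard in algebraic cryptanalysis [13].
- The symmetric-polynomial estimate in Appendix A comes from volume sampling [14].
- Our reweighting of tasks is in the spirit of Forster's transform [15].
- Gaussians with a direction of small variance underlie lower bounds for sparse regression [16, 17].
- Thresholds of order $d^2$ are known for planted vectors [18] and robust regression [19].
- The moment method of Appendix C follows [20].

The pruning inequality, the learner and the trade-off between $n$ and $T$ are, to our knowledge, new.

### 1.4 Basic Assumptions & Notation

Task $t\in\{1,\dots,T\}$ is a random pair $(X_t,Y_t)$ with $X_t\in\mathbb R^d$, $d\ge2$ and $\|X_t\|\le1$. We observe $n$ copies $(X_t^i,Y_t^i)$ of each task, all independent. The loss $\ell\ge0$ is convex and 1-Lipschitz in its first argument, and $\ell(0,y)\le1$. Write $L_t(f)=\mathbb E\,\ell(f(X_t),Y_t)$.

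**Assumption $\mathsf A(h,K,R)$.** Here $h\geq1$ is an integer and $K,R\ge1$. For some $k$ there is a matrix $\Phi\in\mathbb R^{k\times d}$ with $\|\Phi\|_F\le R$. For each task there are a head $a_t\in\mathbb R^k$ with $\|a_t\|\le1$ and a subspace $V_t\subseteq\mathbb R^k$ with $\dim V_t\le h-1$. The predictor $f_t^*(x)=\langle a_t,\Phi x\rangle$ satisfies $L_t(f_t^*)\le\tau_t$ and, almost surely,
$$|f_t^*(X_t)|\le1,\qquad \|a_t\|^2\operatorname{dist}(\Phi X_t,V_t)^2\le K .$$

The learner is given $h,K,R$ and the target risks $\tau_t$, which are zero for noiseless tasks. It is not given $k$, $\Phi$, $a_t$ or $V_t$.

**Remark 1.** For a representation of rank $k$, the distance condition holds automatically with $h=k$ and $K=1$: take $V_t=a_t^\perp$. In general, $K$ plays the role of the eigenvalue tail sums in [2], but it is measured in the unknown representation.

The letter $C$ denotes absolute constants, $S^+$ is a pseudo-inverse, and $P_V$ is the orthogonal projection onto $V$. For an operator on $(\mathbb R^n)^{\otimes j}$, we write $\operatorname{Tr}_1$, $\operatorname{Tr}_{>1}$ and $\operatorname{Tr}_{<j}$ for the partial traces over the first factor, all but the first, and all but the last. We set $(\mathbb R^n)^{\otimes0}=\mathbb R$. In running times, an eigendecomposition or an explicit convex program counts as exactly solvable in time polynomial in its size.

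## 2 A Rademacher Inequality for Lifted Hypothesis Spaces

If $\Phi$ were known, the predictions of each task would lie in a thin ellipsoid of $\mathbb R^n$, given by the hat matrix of the representation. This matrix is a ratio of two affine functions of the exterior powers of $\Phi^\top\Phi$. We relax these powers to arbitrary positive semidefinite operators.

**Definition 1 (Lift).** A *lift* is a tuple $\Omega=(\Omega_1,\dots,\Omega_h)$, where $\Omega_j\succeq0$ acts on $(\mathbb R^d)^{\otimes j}$. For $Z\in\mathbb R^{n\times d}$ put
$$\Omega_j[Z]=Z^{\otimes j}\,\Omega_j\,(Z^{\otimes j})^\top,\qquad q(Z,\Omega)=1+\sum_{j=1}^h\operatorname{tr}\Omega_j[Z].$$
The lift of $\Phi$ is $\Omega_j^\Phi=\mathcal A_j(\Phi^\top\Phi)^{\otimes j}$, where $\mathcal A_j$ is the orthogonal projection onto antisymmetric tensors.

A lift is far more flexible than a representation, and it can overfit. The next step isolates the directions in which this happens.

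**Definition 2 (Pruning).** Let $Z_1,\dots,Z_T\in\mathbb R^{n\times d}$, weights $\lambda_t>0$, and thresholds $s\ge1$ and $0<s'\le s$ be given. Define
$$A_{tj}=\sqrt{\lambda_t}\,Z_t^{\otimes j},\qquad S_j=\sum_tA_{tj}^\top A_{tj},\qquad H_{tj}=A_{tj}S_j^+A_{tj}^\top,$$
$$G_t=nH_{t1}+\sum_{j=2}^h\operatorname{Tr}_{<j}H_{tj}.$$
Let $F_t$ be the spectral projection of $G_t$ for eigenvalues above $s'$, and put $Z_t'=(I-F_t)Z_t$. Let $\Pi_{tj}$ be the spectral projection, for eigenvalues at most $s$, of
$$M_{tj}=\operatorname{Tr}_1\big[(I-F_t)^{\otimes j}H_{tj}(I-F_t)^{\otimes j}\big].$$
Finally, define the $n\times n$ matrix
$$\rho_t(\Omega)=\sum_{j=1}^hj\,\operatorname{Tr}_{>1}\big[(I\otimes\Pi_{tj})\,\Omega_j[Z_t']\,(I\otimes\Pi_{tj})\big].$$

The matrix $\rho_t(\Omega)$ is positive semidefinite and linear in $\Omega$, with trace at most $h\,q(Z_t',\Omega)$. The range of $F_t$ lies in the range of $Z_t$.

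**Theorem 1 (Pruning inequality).** *Let $N_h=nd+\sum_{j=2}^hd^j$. In the setting of Definition 2, the following hold.*

1. *Few directions are removed:* $\sum_t\operatorname{rank}F_t\le N_h/s'$.

2. *If $\sigma_1,\dots,\sigma_T\in\{\pm1\}^n$ have independent uniform entries, then*
$$\mathbb E\sup\Big\{\sum_t\lambda_t\,\sigma_t^\top\rho_t(\Omega)\sigma_t\;:\;\sum_t\lambda_t\,q(Z_t,\Omega)\le T\Big\}\le Ch^2sT\log(2dnT).$$

3. *For all $t$, $\Phi$, $a$ and $V$ with $\dim V\le h-1$, the vector $\theta=Z_t'\Phi^\top a$ satisfies*
$$\theta\theta^\top\preceq\Big(\|\theta\|^2+\|a\|^2+\|a\|^2\|Z_t'\Phi^\top P_{V^\perp}\|_F^2\Big)\Big(\frac{\rho_t(\Omega^\Phi)}{q(Z_t',\Omega^\Phi)}+\frac{h^2s'}{s}I\Big).$$

The proof is in Appendix A.

**Remark 2.** The square root comes from balancing parts 1 and 2. Suppose $h=2$ and $s'$ is comparable to $s$. Pruning then costs about $d^2/(sT)$ degrees of freedom per task, and what remains costs about $s$. The best choice is $s\approx d/\sqrt T$.

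## 3 Excess Risk Bounds for a Polynomial-Time Learner

### 3.1 The Learner

The ellipsoids in part 3 are normalized by $q$, while part 2 is normalized by the weights. We therefore search for weights with $\lambda_t\approx1/q$. Pruning changes $q$, so the search is repeated until the values stabilize.

Given an accuracy $\varepsilon$, let $\eta=\varepsilon/C_0$ for a large absolute constant $C_0$, and set
$$B=K+2,\qquad \Lambda=\log(2dnTR),\qquad Q=(1+R^2)^h,$$
$$\delta^2=\frac{\eta^2}{B},\qquad s=\frac{\delta^2n}{h^2\Lambda},\qquad s'=\frac{\delta^2s}{h^2}.$$
Let $\mathbf X_t$ have rows $X_t^i/\sqrt n$. Draw independent uniform signs $\sigma_t^i$, and for $v\in\mathbb R^n$ put
$$\hat L_t^{\pm}(v)=\frac1n\sum_{i=1}^n(1\pm\sigma_t^i)\,\ell(\sqrt n\,v_i,Y_t^i).$$
The following procedure uses all inputs, but only the labels with $\sigma_t^i=1$.

**Initialization.** Put $E_t=0$ and $Z_t^0=\mathbf X_t$. Let $\mathcal K_0$ be the set of lifts with $1+\sum_j\operatorname{tr}\Omega_j\le Q$. Let $\Omega^0$ maximize $\sum_t\log q(Z_t^0,\Omega)$ over $\mathcal K_0$, and put $q_t^0=q(Z_t^0,\Omega^0)$.

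**Round $r=1,2,\dots$**

1. Put $\lambda_t=2^{-\lceil\log_2q_t^{r-1}\rceil}$. Prune the matrices $Z_t^{r-1}$ with these weights to obtain $F_t$ and $\rho_t$. Replace $E_t$ by $E_t+F_t$, and put $Z_t^r=(I-E_t)\mathbf X_t$.

2. Let $\mathcal K_r$ consist of those $\Omega\in\mathcal K_{r-1}$ for which every task has a vector $v_t$ with
$$v_tv_t^\top\preceq2B\Big(E_t+\frac{\rho_t(\Omega)}{q(Z_t^r,\Omega)}+\delta^2I\Big),\qquad \hat L_t^+(v_t)\le\tau_t+\eta. \tag{1}$$
If $\mathcal K_r$ is empty, return zero vectors.

3. Let $\Omega^r$ maximize $\sum_t\log q(Z_t^r,\Omega)$ over $\mathcal K_r$, with witnesses $v_t$. Put $q_t^r=q(Z_t^r,\Omega^r)$.

4. Call task $t$ *unstable* if $q_t^r<q_t^{r-1}/2$. If at most $\eta T$ tasks are unstable, replace their vectors by zero and return $(v_t)_{t\le T}$.

Each $F_t$ is orthogonal to the previous $E_t$. Hence $E_t$ remains a projection, and $Z_t^r=(I-F_t)Z_t^{r-1}$.

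Step 3 is a convex program. In the variable $z_t=q\,v_t$, the first condition in (1) is a linear matrix inequality, by a Schur complement. The second becomes $q\,\hat L_t^+(z_t/q)\le q(\tau_t+\eta)$, whose left side is the perspective of a convex function.

**Prediction.** To compute $\hat f_t(x)$, choose an index $i$ uniformly, replace $X_t^i$ by $x$, and set $\sigma_t^i=-1$. Run the procedure and output $\sqrt n\,(v_t)_i$.

### 3.2 The Bound

**Theorem 2 (Excess risk bound).** *Suppose that $\mathsf A(h,K,R)$ holds and*
$$n\;\ge\;\frac{Ch^5K^3\Lambda^2}{\varepsilon^7}\times\begin{cases}1+d/T,&h=1,\\[2pt]1+\sqrt{d^h/T},&h\ge2,\end{cases}$$
*where $0<\varepsilon\le1$. Then*
$$\mathbb E\,\frac1T\sum_tL_t(\hat f_t)\le\frac1T\sum_t\tau_t+\varepsilon .$$
*Each prediction takes time polynomial in $(dn)^h$, $T$ and $\log R$.*

The proof is in Appendix B. Remark 1 gives the following special case.

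**Corollary 3.** *For fixed $\varepsilon$ and arbitrary input distributions, a representation of rank two can be exploited in polynomial time with $n=\tilde O(1+d/\sqrt T)$. At rank one, $n=\tilde O(1+d/T)$ suffices.*

## 4 Lower Bounds at Rank Two

### 4.1 The Hard Tasks

Let $(u_+,u_-)$ be a uniformly random orthonormal pair in $\mathbb R^d$, and put
$$\Delta=(1-d^{-6})(u_-u_-^\top-u_+u_+^\top).$$
Each task receives an independent uniform sign $\alpha$. Its samples are
$$X=\frac{g+Ye_1/4}{4\sqrt d},\qquad g\sim N(0,I+\alpha\Delta), \tag{2}$$
where $Y$ is uniform on $\{\pm1\}$ and independent of $g$. We use the absolute loss.

The label shifts the input only slightly. Along $u_\alpha$, however, $g$ is almost constant, so the shift can be read off almost exactly. Averaged over tasks, the covariance of $g$ is the identity.

Appendix C shows that, with probability $1-o(1)$ and after an exponentially small truncation, these tasks satisfy $\mathsf A(2,1,23d^{3/2})$ with $k=2$ and $\tau_t=8/d$. We call the truncated instances *hard instances*.

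Put $m=n+1$. Consider testing between two laws for $T$ batches of $m$ vectors each.

- Under $\mathbb Q$, all vectors are independent $N(0,I)$.
- Under $\mathbb P$, one matrix $\Delta$ is drawn. Each batch then draws its own sign $\alpha$ and consists of independent $N(0,I+\alpha\Delta)$ vectors.

### 4.2 Results

Let $D$ be the largest even integer with
$$D\le\frac{d}{160\,m\sqrt T},$$
and assume $D\ge2$. Limits are taken as $d\to\infty$.

**Theorem 4 (Low-degree lower bound).**

1. *Suppose a learner has expected average risk at most $1/2$ on every hard instance. Then one run of it, followed by $T$ predictions, distinguishes $\mathbb P$ from $\mathbb Q$ with advantage at least $0.15-o(1)$.*

2. *Let $f\in L^2(\mathbb Q)$ be a sum of square-integrable functions that each depend on at most $D$ batches. Then*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le D^{-1}\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

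Part 2 covers all polynomials of degree $D$, and it allows arbitrary processing within each batch. If $n\le d^{1-c}/\sqrt T$ for a fixed $c>0$, then $D=\Omega(d^c)$.

The next result concerns prediction directly. A *statistical query learner with budget $T$*, in the model of [21], adaptively submits functions $\phi$ from $m$-samples to $[0,1]$. It receives the mean $p$ of $\phi$ on a sample from a random task, with an error of at most
$$\max\{1/T,\sqrt{p(1-p)/T}\}.$$
This is the accuracy that $T$ tasks provide. The learner finally outputs a rule that maps $n$ samples of a task to a predictor.

**Theorem 5 (Statistical query lower bound).** *Let $T\ge4$ and let $d$ be large. For every such learner making fewer than $2^{D-2}$ queries, there are a hard instance and valid answers for which, with probability at least $1/2$, its output rule has expected risk above $1/2$.*

## 5 Discussion

### 5.1 Statistical vs. Computational Bounds

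For comparison, we recall the statistical bound at rank $k$. Cover $\Phi$ to precision $\varepsilon$ and each head to precision $\varepsilon/R$. This gives at most $(3R/\varepsilon)^{k(d+T)}$ candidates. By Hoeffding's inequality, minimizing the empirical risk over their clipped predictions has excess risk $O(\varepsilon)$ once
$$n\ge k(1+d/T)\log(3R/\varepsilon)/\varepsilon^2 .$$

The table gives the resulting numbers of samples per task, for fixed rank and accuracy and for $R$ a sufficiently large power of $d$. Logarithmic factors are omitted.

| Rank | Unlimited time | Polynomial time | Lower bound |
|---|---|---|---|
| $1$ | $1+d/T$ | $1+d/T$ | $d/T$, all learners |
| $2$ | $1+d/T$ | $1+d/\sqrt T$ | $d/\sqrt T$, Theorems 4 and 5 |
| $k\ge3$ | $1+d/T$ | $\min\{d,\,1+\sqrt{d^k/T}\}$ | $d/\sqrt T$, Theorems 4 and 5 |

The lower bound in the first row is the single-task bound applied to $T$ identical tasks. The term $d$ in the last row comes from learning the tasks separately. At rank two with $T=d$, logarithmically many samples per task suffice statistically, while the computational threshold is $\sqrt d$.

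Three limitations remain.

- The bounds do not match for $k\ge3$.
- We have not optimized the dependence on $\varepsilon$, and we do not obtain a fast rate in $n$.
- The learner needs a valid target risk $\tau_t$ for every task. It does not compete with an unknown average risk.

### 5.2 Comparisons to Related Works

In [2], the exponents of $n$ and $T$ are linked by the spectrum of a given kernel, and the bounds are polynomial in the radius of the hypothesis space. Here the dependence on the radius is logarithmic, and computation sets the exchange rate. At rank two, halving the number of samples per task requires four times as many tasks, although twice as many would carry enough information.

The hard instances have sub-Gaussian inputs, a well-conditioned pooled covariance, and two orthogonal predictors that occur equally often. Of the usual assumptions in [7, 8], the essential one they violate is that each task's own covariance be well conditioned. Our lower bounds indicate that this assumption cannot simply be removed. Theorem 2 with $h=1$ shows that it can be replaced by a boundedness condition on the representation alone.

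# Appendices

## A Proofs of the results in Section 2: "A Rademacher Inequality for Lifted Hypothesis Spaces"

We use Tropp's inequality for rectangular Rademacher series [22]. Let $\Gamma=\sum_i\sigma_iB_i$, with fixed $d_1\times d_2$ matrices $B_i$, and let $\nu=\max\{\|\mathbb E\Gamma\Gamma^\top\|,\|\mathbb E\Gamma^\top\Gamma\|\}$. Then
$$\Pr(\|\Gamma\|\ge x)\le(d_1+d_2)\,e^{-x^2/(2\nu)}. \tag{3}$$

### Proof of Theorem 1

**Step 1. Counting the removed directions.** We have $\sum_t\operatorname{tr}H_{tj}=\operatorname{rank}S_j\le d^j$. Hence $\sum_t\operatorname{tr}G_t\le N_h$, which gives part 1. By construction we also have
$$(I-F_t)G_t(I-F_t)\preceq s'I. \tag{4}$$

**Step 2. Controlling the Rademacher term.** Let $\Gamma_j$ be the vertical stack, over $t$, of the blocks
$$(\sigma_t^\top\otimes\Pi_{tj})\,(I-F_t)^{\otimes j}A_{tj}\,(S_j^+)^{1/2}.$$
The row space of each $A_{tj}$ lies in the range of $S_j$. Therefore
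$$\sum_t\lambda_t\,\sigma_t^\top\rho_t(\Omega)\sigma_t=\sum_jj\,\big\|\Gamma_jS_j^{1/2}\Omega_j^{1/2}\big\|_F^2\le h\max_j\|\Gamma_j\|^2\sum_j\operatorname{tr}(S_j\Omega_j).$$
The last sum equals $\sum_t\lambda_t(q(Z_t,\Omega)-1)$, which is at most $T$.

Since $\mathbb E\sigma_t\sigma_t^\top=I$ and projections are contractions, $\mathbb E\Gamma_j^\top\Gamma_j\preceq I$. The matrix $\mathbb E\Gamma_j\Gamma_j^\top$ is block diagonal, with blocks $\Pi_{tj}M_{tj}\Pi_{tj}\preceq sI$.

The size of $\Gamma_j$ is $Tn^{j-1}\times d^j$. Summing (3) over $j$ and integrating gives
$$\mathbb E\max_j\|\Gamma_j\|^2\le Chs\log(2dnT).$$
This proves part 2.

**Step 3. The ellipsoid before applying $\Pi_{tj}$.** Fix $t$ and drop it from the notation. Put $W=Z'\Phi^\top$, and write $WW^\top=\sum_b\mu_bp_bp_b^\top$ with $\mu_1\ge\mu_2\ge\dots>0$ and orthonormal $p_b$.

For an index set $A$, let $\mu_A=\prod_{b\in A}\mu_b$, and let $p_A$ be the unit antisymmetric tensor formed from $(p_b)_{b\in A}$. Antisymmetrization commutes with tensor powers, so
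$$\Omega_j^\Phi[Z']=\sum_{|A|=j}\mu_A\,p_Ap_A^\top,\qquad p_A=|A|^{-1/2}\sum_{b\in A}\pm\,p_b\otimes p_{A\setminus b}. \tag{5}$$
In particular, $q:=q(Z',\Omega^\Phi)=\sum_{|A|\le h}\mu_A$.

Let $\rho^0$ be defined like $\rho(\Omega^\Phi)$, with each $\Pi_j$ replaced by the identity. By (5),
$$\frac{\rho^0}{q}=\sum_b\pi_b\,p_bp_b^\top,\qquad \pi_b=\frac1q\sum_{A\ni b,\ |A|\le h}\mu_A .$$

Fix $b$. Let $c_j$ be the sum of $\mu_A$ over sets of size $j$ that avoid $b$, and put $\kappa=\sum_{i\ge h}\mu_i$. The largest index in a set of size $h$ is at least $h$, so $c_h\le\kappa\,c_{h-1}$. It follows that
$$\frac1{\pi_b}=1+\frac{c_0+\dots+c_h}{\mu_b\,(c_0+\dots+c_{h-1})}\le1+\frac{1+\kappa}{\mu_b}.$$

Write $\theta=Wa=\sum_b\theta_bp_b$. Then $\sum_b\theta_b^2/\mu_b\le\|a\|^2$, and Cauchy–Schwarz gives
$$\theta\theta^\top\preceq\Big(\sum_b\frac{\theta_b^2}{\pi_b}\Big)\frac{\rho^0}q\preceq\big(\|\theta\|^2+(1+\kappa)\|a\|^2\big)\frac{\rho^0}q. \tag{6}$$
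Because $WP_V$ has rank at most $h-1$, the Eckart–Young theorem gives $\kappa\le\|WP_{V^\perp}\|_F^2$.

**Step 4. The loss caused by $\Pi_{tj}$.** Cross terms between $\Pi_j$ and $I-\Pi_j$ vanish under $\operatorname{Tr}_{>1}$. Hence $\rho^0-\rho(\Omega^\Phi)\succeq0$, and (5) gives
$$\operatorname{tr}\big(\rho^0-\rho(\Omega^\Phi)\big)=\sum_{1\le|A|\le h}\mu_A\sum_{b\in A}\big\|(I-\Pi_{|A|})\,p_{A\setminus b}\big\|^2. \tag{7}$$

For $|A|=1$, inequality (4) implies $M_1=\operatorname{tr}[(I-F)H_1(I-F)]\le s'\le s$. Thus $\Pi_1=1$, and these terms vanish.

For $|A|=j\ge2$, put $p=p_{A\setminus b}$ and let $U$ be the span of its factors. Then $U$ lies in the range of $I-F$, and $pp^\top\preceq I^{\otimes(j-2)}\otimes P_U$. Using (4) again,
$$s\,\|(I-\Pi_j)p\|^2\le p^\top M_jp=\operatorname{tr}\big[H_j\big((I-F)\otimes pp^\top\big)\big]\le\operatorname{tr}(P_UG)\le hs'.$$

So (7) is at most $qh^2s'/s$. Consequently $\rho^0/q\preceq\rho(\Omega^\Phi)/q+(h^2s'/s)I$. Together with (6), this proves part 3. ∎

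## B Proofs of the results in Section 3: "Excess Risk Bounds for a Polynomial-Time Learner"

We use the contraction inequality for Rademacher averages and the following union bound [23]. If $\mathcal C_1,\dots,\mathcal C_M$ lie in a Euclidean ball of radius $b$ about the origin, then
$$\mathbb E\sup_{v\in\bigcup_i\mathcal C_i}\langle\sigma,v\rangle\le\max_i\,\mathbb E\sup_{v\in\mathcal C_i}\langle\sigma,v\rangle+Cb\sqrt{\log M}. \tag{8}$$

### Proof of Theorem 2

Put $n_0=C_1h^5B^3\Lambda^2\eta^{-7}$, where $C_1$ is a large absolute constant. The hypothesis on $n$ implies
$$n\ge n_0,\qquad \frac{N_h}{n^2T}\le\frac3{n_0}. \tag{9}$$
In particular $s\ge1$, so Theorem 1 applies in every round.

**Step 1. The number of rounds.** Since $\|Z_t^r\|\le1$, we have $1\le q_t^r\le Q$. Put $x_t=q_t^r/q_t^{r-1}$.

Pruning does not increase $q$. Also, $\Omega^r\in\mathcal K_{r-1}$, and $q$ is affine in $\Omega$. First-order optimality of $\Omega^{r-1}$ therefore gives
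$$\sum_tx_t\le\sum_t\frac{q(Z_t^{r-1},\Omega^r)}{q_t^{r-1}}\le T .$$
It follows that
$$\sum_t\log q_t^{r-1}-\sum_t\log q_t^r\ge\sum_t(x_t-1-\log x_t)\ge\tfrac16\,\#\{t:x_t<\tfrac12\}.$$

The potential $\sum_t\log q_t^r$ lies in $[0,T\log Q]$, and each non-final round lowers it by more than $\eta T/6$. The procedure therefore stops within
$$J=\lceil6\log Q/\eta\rceil+1\le Ch\Lambda/\eta$$
rounds. This proves the running time.

**Step 2. The training loss.** The summands defining $\hat L_t^+$ at $\theta_t=\mathbf X_t\Phi^\top a_t$ are independent, lie in $[0,4]$, and have mean $L_t(f_t^*)$. By Hoeffding's inequality, outside an event of probability $Te^{-n\eta^2/8}\le\eta$,
$$\hat L_t^+(\theta_t)\le\tau_t+\eta\quad\text{for all }t.$$

We claim that in this case $\Omega^\Phi$ belongs to every $\mathcal K_r$. It belongs to $\mathcal K_0$ because $\operatorname{tr}\Omega_j^\Phi\le R^{2j}$.

In round $r$, put $\theta_t'=(I-E_t)\theta_t$. Assumption $\mathsf A$ gives
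$$\|\theta_t'\|\le\|\theta_t\|\le1,\qquad \|a_t\|^2\|Z_t^r\Phi^\top P_{V_t^\perp}\|_F^2\le K .$$
By part 3 of Theorem 1,
$$\theta_t\theta_t^\top\preceq2E_t+2\theta_t'\theta_t'^\top\preceq2B\Big(E_t+\frac{\rho_t(\Omega^\Phi)}{q(Z_t^r,\Omega^\Phi)}+\delta^2I\Big).$$
So $\theta_t$ is a witness in (1), which proves the claim.

Since $\hat L_t^+(0)\le2$, the returned vectors satisfy
$$\mathbb E\,\frac1T\sum_t\hat L_t^+(v_t)\le\frac1T\sum_t\tau_t+5\eta. \tag{10}$$

**Step 3. A hypothesis space that depends only on the inputs.** Condition on all inputs and labels. A *history* is a sequence of at most $J$ weight vectors with entries in $\{2^{-i}:0\le i\le\lceil\log_2Q\rceil\}$. The number $M$ of histories satisfies
$$\log M\le Ch^2\Lambda^2T/\eta .$$

A history of length $r$ and the inputs together determine $Z_t^{r-1}$, as well as the objects $\lambda_t$, $E_t$ and $\rho_t$ of round $r$. For this history, let $\mathcal C$ consist of all $(v_t)_{t\le T}$ with $\|v_t\|^2\le2B(h+2)$ for which some lift $\Omega$ satisfies
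$$\sum_t\lambda_t\,q(Z_t^{r-1},\Omega)\le T,\qquad v_tv_t^\top\preceq2B\big(E_t+4\lambda_t\rho_t(\Omega)+\delta^2I\big)\quad\text{for all }t.$$

Every such set contains zero. The output of the procedure lies in the set of its own history, with $\Omega=\Omega^r$, for three reasons.

- The first inequality follows from Step 1 and $\lambda_t\le1/q_t^{r-1}$.
- The second follows from (1), because a stable task has $1/q_t^r\le2/q_t^{r-1}\le4\lambda_t$, and an unstable task has $v_t=0$.
- The norm bound follows from (1) and $\operatorname{tr}\rho_t\le hq$.

**Step 4. Controlling its Rademacher complexity.** Fix a history. By Cauchy–Schwarz, Jensen's inequality, and parts 1 and 2 of Theorem 1,
$$\mathbb E\sup_{v\in\mathcal C}\frac{\sum_t\langle\sigma_t,v_t\rangle}{T\sqrt n}\le\Big(\mathbb E\sup_{v\in\mathcal C}\frac{\sum_t\langle\sigma_t,v_t\rangle^2}{nT}\Big)^{1/2}\le\sqrt{2B}\,\Big(\frac{JN_h}{s'nT}+\frac{Ch^2s\Lambda}{n}+\delta^2\Big)^{1/2}.$$

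The first term in the last bracket equals $Jh^4\Lambda\delta^{-4}N_h/(n^2T)$, which is at most $\delta^2$ by (9). The second equals $C\delta^2$. The whole expression is therefore at most $C\eta$.

Now apply (8) with $b=\sqrt{2B(h+2)T}$. Taking the union over histories adds at most
$$C\sqrt{\frac{Bh^3\Lambda^2}{\eta n}}\le C\eta .$$

**Step 5. Passing to fresh samples.** We have
$$\hat L_t^-(v)-\hat L_t^+(v)=-\frac2n\sum_i\sigma_t^i\,\ell(\sqrt n\,v_i,Y_t^i).$$
The contraction inequality, Step 4 and (10) now give
$$\mathbb E\,\frac1T\sum_t\hat L_t^-(v_t)\le\frac1T\sum_t\tau_t+C\eta .$$

A fresh sample of task $t$ has the same law as the sample it replaces. Moreover, the procedure never reads a label whose sign is $-1$. Hence
$$\mathbb EL_t(\hat f_t)=\frac1n\sum_i\mathbb E\big[\ell(\sqrt n\,(v_t)_i,Y_t^i)\,\big|\,\sigma_t^i=-1\big]=\mathbb E\hat L_t^-(v_t).$$
Choosing $C_0$ large enough completes the proof. ∎

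## C Proofs of the results in Section 4: "Lower Bounds at Rank Two"

### Properties of the hard tasks

**Realizability.** With probability $1-O(d^{-1/2})$, both $|\langle u_\pm,e_1\rangle|$ are at least $1/d$. Assume this holds. In (2), condition $g$ on
$$\|g\|\le3\sqrt d\qquad\text{and}\qquad|\langle u_\alpha,g\rangle|\le d^{-2}.$$
This changes the law of each sample by $e^{-\Omega(d)}$ in total variation. Since $D\ge2$ forces $mT\le d^2$, the same is true of the whole data set.

After the conditioning, $\|X\|\le1$. Put
$$w_\alpha=16\sqrt d\,\Big(1-\frac4d\Big)\frac{u_\alpha}{\langle u_\alpha,e_1\rangle},\qquad\text{so that}\qquad \langle w_\alpha,X\rangle=\Big(1-\frac4d\Big)\Big(Y+\frac{4\langle u_\alpha,g\rangle}{\langle u_\alpha,e_1\rangle}\Big).$$
This prediction lies in $[-1,1]$ and is within $8/d$ of $Y$. Let $\Phi$ have rows $w_+$ and $w_-$, and use the two coordinate vectors as heads. Then $\|\Phi\|_F\le23d^{3/2}$, and Remark 1 gives the stated assumption.

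**Risk under the null.** Suppose instead that $g\sim N(0,I)$ in (2). Clipping a predictor to $[-1,1]$ cannot increase its loss. Every clipped predictor has
$$\mathbb E|f(X)-Y|=1-\mathbb E[Yf(X)]\ge1-\operatorname{TV}\big(N(\tfrac14,1),N(-\tfrac14,1)\big)\ge0.8. \tag{11}$$

### A moment bound

For fixed $\Delta$, let $1+r_\Delta$ be the likelihood ratio of one batch with respect to the null. For independent $\Delta$ and $\Delta'$, put $\chi=\mathbb E_{\mathbb Q}[r_\Delta r_{\Delta'}]$.

**Lemma 6.** *If $1\le j\le d/(24m)$, then $\mathbb E|\chi|^j\le(40mj/d)^{2j}$.*

*Proof.* The Gaussian integrals below converge because $\|\Delta\|,\|\Delta'\|<1$. They give
$$1+\chi=\tfrac12\det(I-\Delta\Delta')^{-m/2}+\tfrac12\det(I+\Delta\Delta')^{-m/2}.$$

Let $O$ be the $2\times2$ matrix of inner products between the two orthonormal pairs, and put $z=\|O\|^2$. The matrix $\Delta\Delta'$ has at most two non-zero eigenvalues, each of modulus at most $z$. The Taylor coefficients of $\det(I-x\Delta\Delta')^{-m/2}$ in $x$ are therefore dominated by those of $(1-xz)^{-m}$. Hence
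$$|\chi|\le\tfrac12(1-z)^{-m}+\tfrac12(1+z)^{-m}-1\le m^2z^2(1-z)^{-3m}.$$

Put $w=-\log\det(I-O^\top O)$. Then $z\le w$ and $(1-z)^{-1}\le e^w$. The determinant has Wilks' distribution [24]: it is a product of independent $\operatorname{Beta}(\frac{d-2}2,1)$ and $\operatorname{Beta}(\frac{d-3}2,1)$ variables. So $w$ is a sum of two independent exponential variables, each with rate at least $d/4$.

Since $3mj\le d/8$,
$$\mathbb E|\chi|^j\le m^{2j}\,\mathbb E\big[w^{2j}e^{3mjw}\big]\le4\,(2j+1)!\,(8m/d)^{2j}\le(40mj/d)^{2j}.\qquad∎$$

### Proof of Theorem 4

**Part 1.** Attach labels to the given batches by (2). Train on the first $n$ samples of each batch, and evaluate the clipped predictors on the last. If the average loss is $\bar\ell\in[0,2]$, answer "null" with probability $\bar\ell/2$.

Under $\mathbb Q$, this answer has probability at least $0.4$, by (11). Under $\mathbb P$, it has probability at most $0.25+o(1)$.

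**Part 2.** The likelihood ratio of the whole data set is $\mathbb E_\Delta\prod_t(1+r_\Delta(\text{batch }t))$. Expand the product. The terms indexed by different sets of batches are orthogonal in $L^2(\mathbb Q)$. A term indexed by $j$ batches has squared norm $\mathbb E\chi^j$, and it is orthogonal to $f$ when $j>D$.

By Cauchy–Schwarz and Lemma 6,
$$\frac{(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2}{\operatorname{Var}_{\mathbb Q}f}\le\sum_{j=1}^D\binom Tj\mathbb E\chi^j\le\sum_{j=1}^D\frac1{j!}\Big(\frac j{4D}\Big)^{2j}\le\frac1{16D^2}\sum_{j\ge1}\frac{j^2}{j!}\le\frac1{D^2}.\qquad∎$$

### Proof of Theorem 5

Fix a query. Averaging over the labels in (2) turns it into a $[0,1]$-valued function $\phi$ of one batch. Let $p_0$ be its mean under the null, and $p_\Delta$ its mean given $\Delta$, before truncation. Put $\nu=p_0(1-p_0)$, which bounds $\operatorname{Var}_{\mathbb Q}\phi$.

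By Cauchy–Schwarz and Lemma 6,
$$\mathbb E_\Delta(p_\Delta-p_0)^D=\big\langle\mathbb E_\Delta r_\Delta^{\otimes D},(\phi-p_0)^{\otimes D}\big\rangle\le(\mathbb E\chi^D)^{1/2}\nu^{D/2}\le\Big(\frac{\nu}{16T}\Big)^{D/2}.$$
Since $D$ is even, Markov's inequality shows that, with probability at least $1-2^{-D}$,
$$|p_\Delta-p_0|\le\sqrt{\nu/(4T)}. \tag{12}$$

Because $\nu\le p_\Delta(1-p_\Delta)+|p_\Delta-p_0|$, inequality (12) implies
$$|p_\Delta-p_0|\le\max\Big\{\frac1{2T},\sqrt{\frac{p_\Delta(1-p_\Delta)}{2T}}\Big\}.$$
So $p_0$ is a valid answer, with enough slack to absorb the truncation.

Fix the learner's randomness and run it with the null answers. Its queries and its output rule are then independent of $\Delta$. Add one further query: half the clipped loss of the output rule on the last sample of the batch.

With probability at least $3/4-o(1)$, the instance is hard and (12) holds for all these queries. On this event every answer is valid. By (11) and (12), the risk of the rule is at least
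$$0.8-\frac1{2\sqrt T}-o(1)>\frac12 .$$
Averaging over the learner's randomness yields a fixed instance as claimed. ∎

## References

[1] J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

[2] N. Yousefi, Y. Lei, M. Kloft, M. Mollaghasemi, G. Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. *JMLR*, 2018.

[3] R. Ando, T. Zhang. A framework for learning predictive structures from multiple tasks and unlabeled data. *JMLR*, 2005.

[4] A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

[5] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. arXiv:2312.13978.

[6] A. Maurer, M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. *COLT*, 2013.

[7] N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.

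[8] E. Boursier, M. Konobeev, N. Flammarion. Trace norm regularization for multi-task learning with scarce data. *COLT*, 2022.

[9] S. Ding, F. Du, C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.

[10] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

[11] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. arXiv:2209.03112.

[12] M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

[13] M. Bardet et al. Improvements of algebraic attacks for solving the rank decoding and MinRank problems. *ASIACRYPT*, 2020.

[14] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

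[15] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

[16] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

[17] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*, 2024.

[18] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[19] D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042.

[20] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

[21] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*, 2017.

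[22] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[23] A. Maurer, M. Pontil, B. Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. *COLT*, 2014.

[24] T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 3rd ed., Section 8.4. Wiley, 2003.
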